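# Lifting Language Hierarchies to Extended Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic CTL[$\mathfrak A,\mathfrak B$] guards its until operator with languages from a class $\mathfrak A$ and its release operator with languages from a class $\mathfrak B$. We show that, under standard closure assumptions, its expressive power determines both classes. If $\mathfrak A,\mathfrak A'$ are full AFLs and $\mathfrak B,\mathfrak B'$ are full trios, then CTL[$\mathfrak A,\mathfrak B$] embeds into CTL[$\mathfrak A',\mathfrak B'$], over all systems and finite alphabets, exactly when $\mathfrak A\subseteq\mathfrak A'$ and $\mathfrak B\subseteq\mathfrak B'$.

This follows from three lifting theorems, which recover a language from any formula expressing a certain path property built from it. The two theorems for until hold on finite systems and for arbitrary existential path modalities, and one of them allows fixpoints.

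As consequences, CTL[DCFL] is weaker than CTL[CFL], and CTL[CFL] does not embed into $\Delta$PDL$^?$[CFL]. This answers both questions left open when the logic was introduced. We also obtain an exponential succinctness gap between automata and regular expressions in PDL. A separate argument separates deterministic from nondeterministic context-free guards on finite words.

## 1 Introduction

Extended Computation Tree Logic, due to Axelsson, Hague, Kreutzer, Lange and Latte [2], is a family of logics for non-regular specifications. Its temporal operators carry formal languages, here called *guards*, which select the relevant moments of a path. The choice of guards has a known price. For instance, model checking finite systems takes polynomial time for CTL[CFL,DCFL] and is undecidable for CTL[CFL,CFL]. It is much less clear what this price buys.

More guards certainly do not decrease expressive power. The difficulty lies in showing that they increase it. A formula may nest and negate its guards, apply them to different paths, and mix until with release, and so it might simulate a language outside its class. On linear models this does happen, since conjunction simulates intersection. Known separations therefore use features of the particular classes, such as the finite model property, decidability of satisfiability, or the combinatorics of palindromes. Two questions remained open in [2]: whether CTL[DCFL] is weaker than CTL[CFL], and whether CTL[CFL] embeds into $\Delta$PDL$^?$[CFL].

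Our main result is a method that does not depend on the class. From an arbitrary language $L$ we build simple path properties, one of which is $\mathtt{EF}^{(L\#)^*}p$. If $L$ is infinite, every formula of Extended CTL that expresses this property on finite systems contains a *single* until guard of which $L$ is a quotient by regular languages. A second property gives a similar conclusion in the presence of fixpoints, and a third does so for release on countable systems.

It follows that, for full AFLs $\mathfrak A,\mathfrak A'$ and full trios $\mathfrak B,\mathfrak B'$,
$$\mathrm{CTL}[\mathfrak A,\mathfrak B]\le \mathrm{CTL}[\mathfrak A',\mathfrak B']\iff \mathfrak A\subseteq\mathfrak A'\text{ and }\mathfrak B\subseteq\mathfrak B'.$$
So every separation between such classes is a separation between logics, and neither operator can make up for weak guards on the other. Variants cover deterministic and unambiguous context-free guards and settle both questions of [2]. Because the language is recovered from one guard, lower bounds on the size of automata and regular expressions also become lower bounds on formulas.

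Sect. 2 defines the logics and gives an example, and Sect. 3 reviews earlier work. The lifting theorems are proved in Sect. 4 and applied in Sect. 5. Sect. 6 treats finite words, and Sect. 7 lists remaining questions.

## 2 Extended CTL and Trace Modalities

A *system* is a rooted transition system over a finite action alphabet $\Sigma$, with states labelled by propositions. It satisfies a formula if its root does. A *walk* is a finite or infinite sequence $s_0a_1s_1a_2\ldots$ along transitions, and a *path* is a maximal walk.

A class of languages has members over all finite alphabets $\Sigma$, including $\Sigma$ and $\Sigma^*$. ALL is the class of all languages. Formulas of CTL[$\mathfrak A,\mathfrak B$] are built from propositions, boolean connectives and two operators.

- $\mathtt E(\varphi\mathtt U^K\psi)$, with $K\in\mathfrak A$, holds at $s_0$ if some walk $s_0a_1\ldots a_ns_n$ has $a_1\ldots a_n\in K$, $s_n\models\psi$, and $s_i\models\varphi$ for all $i<n$.
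- $\mathtt E(\varphi\mathtt R^K\psi)$, with $K\in\mathfrak B$, holds at $s_0$ if some path from $s_0$ meets the *release condition* at each of its positions $n$: $a_1\ldots a_n\notin K$, or $s_n\models\psi$, or $s_i\models\varphi$ for some $i<n$.

We write $\mathtt{EF}^K\psi$ for $\mathtt E(\mathtt{tt}\,\mathtt U^K\psi)$, $\mathtt{EG}^K\psi$ for $\mathtt E(\mathtt{ff}\,\mathtt R^K\psi)$, and CTL[$\mathfrak A$] for CTL[$\mathfrak A,\mathfrak A$]. For logics, $\mathcal L\le\mathcal L'$ means that, over every finite alphabet, each formula of $\mathcal L$ has an equivalent in $\mathcal L'$. The strict version is $<$.

Let $U^{-1}KV^{-1}=\{w\mid uwv\in K\text{ for some }u\in U,v\in V\}$. A *full trio* is a class closed under morphisms, inverse morphisms and intersection with regular languages. A *full AFL* is also closed under union, concatenation and star. For $L\subseteq\Gamma^*$ and fresh letters $\#,c,d,e$ we put $\Gamma_\#=\Gamma\cup\{\#\}$ and
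$$\mathrm{st}(L)=(L\#)^*,\qquad \mathrm{br}(L)=\{c^n\,e\,w\,e\,d^n\mid n\ge0,\ w\in L\},\qquad \mathrm{last}(L)=(\Gamma^*\#)^*L\#.$$

*Example.* Suppose that a system operates two unbounded buffers in rounds, each ended by $\#$. Let $L_i$ contain the rounds in which buffer $i$, initially empty, never underflows and ends up empty. Each $L_i$ is in DCFL, while $L=L_1\cap L_2$ is not context-free. On a single finite run with $p$ only at its end, $\mathtt{EF}^{\mathrm{st}(L)}p$ is equivalent to $\mathtt{EF}^{\mathrm{st}(L_1)}p\wedge\mathtt{EF}^{\mathrm{st}(L_2)}p$. On a branching system the conjuncts may choose different runs. By Thm. 4.1, no formula with context-free until guards repairs this.

**Trace modalities.** Our lower bounds apply to a much larger logic. The *trace* of a walk $s_0a_1s_1\ldots$ with respect to formulas $\psi_1,\ldots,\psi_k$ is $b_0a_1b_1\ldots$, where $b_i\in\{0,1\}^k$ lists their truth values at $s_i$. A *modality* is an arbitrary set $M$ of finite or infinite traces. The formula $\mathtt E_M(\psi_1,\ldots,\psi_k)$ holds at $s$ if some walk from $s$ has its trace in $M$.

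The logic TL consists of propositions, boolean connectives and all modalities. The logic $\mu$TL adds least fixpoints $\mu X.\psi$. Here $X$ must occur under an even number of negations, and only under modalities that are closed under changing bits from 0 to 1. The usual inductions show that these logics are bisimulation-invariant, and that truth at a state depends only on the part reachable from it.

Until is a modality consisting of finite traces. Release is a modality with the third argument $\neg\mathtt{EF}^\Sigma\mathtt{tt}$, which identifies dead ends. Its traces meet the release condition everywhere, and are infinite or finish at a dead end. We count $\Sigma$ among the until guards of every formula. The fragment of $\mu$TL with these two kinds of modalities is $\mu$CTL[$\mathfrak A,\mathfrak B$].

PDL with tests is a fragment as well. A *decoration* of a trace replaces each vector by a sequence of tests that are true in it. For a language $\Lambda$ over actions and tests, the diamond $\langle\Lambda\rangle\psi$ asks for a finite trace that ends with $\psi$ true and has a decoration in $\Lambda$. The logic $\Delta$PDL$^?$[CFL] of [2] has such diamonds for context-free $\Lambda$. It also has formulas $\Delta\Lambda$, for $\Lambda$ accepted by a Büchi pushdown automaton. These ask for a trace with an infinite decoration in $\Lambda$, where the last test sequence of a finite trace is infinite.

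**Sections.** For $w=a_1\ldots a_n$ and a vector $b$, let $w^b=a_1b\ldots a_nb$, and likewise for infinite words. Let $U$ be a set of finite traces ending in $b$. Let $V$ be a set of sequences, each consisting of an action followed by a trace. Then
$$\{w\in\Gamma^*\mid u\,w^b\,v\in M\text{ for some }u\in U,\ v\in V\}$$
is a *section* of $M$. It describes what $M$ can check about $w$ while its arguments stay constant. The section is *regular* if $U$ is regular and $V$ is the union of a regular and an $\omega$-regular set. It is *simple* if $U$ and $V$ each consist of one finite sequence.

**Lemma 2.1.**
1. *A regular section of an until modality with guard $K$ has the form $\Gamma^*\cap U_1^{-1}KV_1^{-1}$ with $U_1,V_1$ regular. For a simple section, $U_1$ and $V_1$ have at most one word each.*
2. *A regular section of $\langle\Lambda\rangle$ is obtained from some $U_1^{-1}\Lambda V_1^{-1}$, with $U_1,V_1$ regular, by restricting to a subalphabet and erasing the tests. The same holds for simple sections of $\Delta\Lambda$, with $V_1$ $\omega$-regular.*

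*Proof.* 1. Let $U_1$ contain the action words of those $u\in U$ in which the first argument always holds. Let $V_1$ contain the action words of those finite $v\in V$ in which the second argument holds at the end and the first holds before. If $U_1\ne\emptyset$, then $b$ makes the first argument true, so there is no further condition on $w$.

2. Let $U_1$ contain the finite decorations of members of $U$. For a diamond, let $V_1$ contain the finite decorations of those $v\in V$ that end with $\psi$ true. For $\Delta\Lambda$, take the infinite decorations of $v$. The subalphabet consists of $\Gamma$ and the tests true in $b$. □

## 3 Related Results

The chain CTL[REG] $<$ CTL[VPL] $<$ CTL[DCFL] is proved in [2], where it is also shown that no choice of guards expresses fairness. Gutsfeld, Müller-Olm and Dielitz [13] obtain the corresponding chain for LTL, CTL$^+$ and CTL$^*$ with guards. Alsmann, Bruse and Lange [1] separate dynamic and fixpoint logics over visibly pushdown and context-free languages, by pumping and undecidability arguments.

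The closest work is by Latte [16]. He separates DCFL from CFL in test-free PDL, which is the $\mathtt{EF}$ fragment of Extended CTL, using properties of palindromes. He leaves open both the full logic and PDL with tests. We borrow his device of joining systems at their roots. Bojańczyk [5] shows that path quantifiers of the opposite polarity can help CTL to express a linear-time property. One therefore cannot simply assume that a formula for $\mathtt{EF}^Lp$ is existential. Lower bounds against whole families of modalities, within regular logics, appear in work of Rabinovich and Maoz [17].

Marked iteration and bracketing are classical tools for separating language families [3, 4]. The descending levels in Sect. 4.3 follow the pattern of the fairness argument in [2]. Sect. 6 is a crossing argument in the tradition of Hennie [15].

We use the following known facts. UCFL denotes the unambiguous context-free languages, and $k$-MCFL the $k$-multiple context-free languages.

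**Theorem 3.1.**
1. *A full trio contains REG and is closed under quotient by, and concatenation with, regular languages on either side [3].*
2. *DCFL is closed under complement, inverse morphisms, intersection with regular languages and left quotient by a word. It is also closed under right quotient by, and right concatenation with, regular languages [9].*
3. *The configurations from which a Büchi pushdown automaton accepts some word of a given $\omega$-regular language form a regular set [6].*
4. *Every recursively enumerable language is a morphic image of the intersection of two languages in DCFL [10].*
5. *Some context-free language has no grammar of bounded ambiguity [7].*
6. *The classes $k$-MCFL form a strictly increasing chain of substitution-closed full AFLs, beginning with CFL [18].*
7. *Regular languages over two letters have unbounded star height [8]. There are $n$-state DFA over two letters whose languages need regular expressions of size $2^{\Omega(n)}$ [11].*

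## 4 Lifting Theorems

The table summarises this section. The language $L\subseteq\Gamma^*$ need not belong to any particular class, or even be decidable.

| Property | Competing formula | Systems | Form of $L$ |
|---|---|---|---|
| $\mathtt{EF}^{\mathrm{st}(L)}p$, with $L\neq\emptyset$ | TL | finite | one regular section |
| $\mathtt{EF}^{\mathrm{br}(L)}p$ | $\mu$TL | finite trees | finite union of simple sections |
| $\mathtt{EG}^{\mathrm{last}(L)}\mathtt{ff}$, with $\emptyset\ne L\ne\Gamma^*$ | CTL[ALL] | countable | quotient of $K\Sigma^*$ for one release guard $K$ |

### 4.1 Until

**Theorem 4.1.** *Let $L\ne\emptyset$, and let $\varphi\in\mathrm{TL}$ be equivalent to $\mathtt{EF}^{\mathrm{st}(L)}p$ on finite systems. Then $L$ is a regular section of a modality occurring in $\varphi$. If $L$ is infinite, this modality can be chosen not to be a release.*

List the subformulas of $\varphi$ as $\psi_1,\ldots,\psi_t=\varphi$, each after its own subformulas. The *$j$-type* of a state is the vector of truth values of $\psi_1,\ldots,\psi_j$. For a finite set $\mathcal N$ of systems, let $H(\mathcal N)$ have a new root without propositions. This root has a loop for every letter of $\Gamma_\#$ and a $\#$-transition to the root of each member of $\mathcal N$.

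**Lemma 4.2.** *Suppose that the roots of $H(\mathcal N)$ and $H(\mathcal N\cup\{P\})$ have the same $j$-type $\tau$. In any system over $\Gamma_\#$, let $Z$ be a set of states without propositions such that*

- *each state of $Z$ has a transition into $Z$ for every letter, and a $\#$-transition to a copy of each member of $\mathcal N$;*
- *each transition leaving $Z$ is a $\#$-transition to a copy of a member of $\mathcal N\cup\{P\}$.*

*Then every state of $Z$ has $j$-type $\tau$.*

*Proof.* We treat $\psi_1,\ldots,\psi_j$ in order. Only modal formulas need an argument. By induction, the arguments of such a formula have the same values on $Z$ as at the two roots. The traces from a state of $Z$ therefore include those from the root of $H(\mathcal N)$, and are included in those from the root of $H(\mathcal N\cup\{P\})$. Either both of these sets meet the modality or neither does. □

*Proof (of Thm. 4.1).* Call a system *positive* if it satisfies $\mathtt{EF}^{\mathrm{st}(L)}p$, and *negative* otherwise. For $j=0,\ldots,t$ we try to maintain the following invariant.

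> There are a finite set $\mathcal N$ of finite negative systems and a finite positive system $P$ such that the roots of $H(\mathcal N)$ and $H(\mathcal N\cup\{P\})$ have the same $j$-type.

The system $H(\mathcal N)$ is negative, because whatever follows a $\#$ in a word of $\mathrm{st}(L)$ is again in $\mathrm{st}(L)$. The system $H(\mathcal N\cup\{P\})$ is positive, because $L\neq\emptyset$. So the invariant fails for $j=t$. It holds for $j=0$, with $\mathcal N=\emptyset$ and $P$ a single state labelled $p$.

Choose $j$ such that the invariant holds for $j$ and fails for $j+1$. Let $\mathcal N,P$ witness it, with common $j$-type $\tau$. Then $\psi_{j+1}$ distinguishes the two roots, so it has the form $\mathtt E_M(\ldots)$. It is false in $H(\mathcal N)$, since that system has fewer traces. Let $b$ be the vector of its arguments under $\tau$, and consider the regular section
$$S=\{w\in\Gamma^*\mid b\,(y\#w)^b\,\#\,v\in M\text{ for some }y\in\Gamma_\#^*\text{ and some trace }v\text{ from the root of }P\}.$$
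We show that $S=L$.

For $w=a_1\ldots a_r$, define a system $wP$ with new states $t_0,\ldots,t_r$, root $t_0$, and transitions
$$t_0\xrightarrow{a_1}\cdots\xrightarrow{a_r}t_r\xrightarrow{\#}P.$$
In addition, every $t_i$ has a transition to the root $h$ of $H(\mathcal N)$ for each letter, and a $\#$-transition to each member of $\mathcal N$. A walk from $t_0$ to $p$ with label in $\mathrm{st}(L)$ cannot enter a member of $\mathcal N$. Hence $wP$ is positive iff $w\in L$.

Lemma 4.2 applies to both $H(\mathcal N\cup\{wP\})$ and $H(\mathcal N\cup\{wP,P\})$, with $Z$ consisting of the root, $h$ and the $t_i$. All these states have $j$-type $\tau$.

Suppose $w\in S\setminus L$. Then $wP$ is negative. In both systems just named, a walk that loops along $y$ and then reads $\#w\#$ into $P$ witnesses $\psi_{j+1}$. So $\mathcal N\cup\{wP\}$ and $P$ satisfy the invariant for $j+1$, a contradiction.

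Suppose $w\in L\setminus S$. Then $wP$ is positive. Consider a walk from the root of $H(\mathcal N\cup\{wP\})$. If it enters $P$, its trace is outside $M$ because $w\notin S$. If it does not, its trace also occurs in $H(\mathcal N)$ and is again outside $M$. So $\mathcal N$ and $wP$ satisfy the invariant for $j+1$, a contradiction. Thus $S=L$.

Finally, suppose that $M$ is a release and $S$ is infinite. Then $b\,x^b$ is a prefix of a trace in $M$ for arbitrarily long words $x$. The release condition at a position depends only on the trace up to that position. König's lemma therefore gives an infinite word $\xi$ with $b\,\xi^b\in M$. This is a trace from the root of $H(\mathcal N)$, where $\psi_{j+1}$ is false, a contradiction. □

### 4.2 Until with Fixpoints

The last proof is an induction on nesting, which fixpoints do not permit. Bracketing lets us replace it by one use of the pigeonhole principle. It also yields quotients by single words.

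**Theorem 4.3.** *Let $\varphi$ be a closed $\mu\mathrm{TL}$ formula.*
1. *If $\varphi$ is equivalent to $\mathtt{EF}^{\mathrm{br}(L)}p$ on the finite trees in which $p$ holds exactly at the leaves, then $L$ is a finite union of simple sections of modalities occurring in $\varphi$.*
2. *If the equivalence holds on all finite systems, then the union can be chosen so that its sections of release modalities are finite languages.*

Assume that each variable of $\varphi$ is bound once. The *standard environment* gives each variable the value of its binding fixpoint formula. The *type* of a state is the set of subformulas true there in this environment.

The *profile* of a state $s$ is the set of pairs $(\theta,b)$ with the following property: $\theta=\mathtt E_M(\ldots)$ is a subformula, and the trace of some walk from $s$ lies in $M$ once its first vector is replaced by $b$. There are finitely many profiles.

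**Lemma 4.4.** *Two states, possibly in different systems, with the same propositions and the same profile have the same type.*

*Proof.* By bisimulation invariance we may assume that the states $s,s'$ are roots without incoming transitions. Say that environments $\eta,\eta'$ *match* if they are standard away from the roots, and $s\in\eta(X)$ iff $s'\in\eta'(X)$ for every $X$. Under such environments all subformulas have their standard values away from the roots, since no walk returns there.

We show by induction that each subformula has the same value at $s$ and $s'$ under matching environments. Atoms and boolean connectives are immediate. For a modal formula $\theta$, the arguments give the same vector $b$ at both roots, and $\theta$ holds iff $(\theta,b)$ is in the profile.

For $\mu X.\psi$, let $Z$ be the standard value of $X$ with $s$ removed. The least fixpoint under $\eta$ is $Z$ or $Z\cup\{s\}$. By monotonicity it contains $s$ iff $\psi$ holds at $s$ under $\eta[X\mapsto Z]$. The same is true of $s'$, and the updated environments match.

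Applying this to the fixpoint subformulas from the outside inwards shows that the standard environments match. □

*Proof (of Thm. 4.3).* Let $D_n$ be a line of $n$ transitions labelled $d$, with $p$ at its last state only. Let $\mathcal C_n$ be the class of finite systems of the following shape. There is a *body*, which contains the root, has no propositions, and has only $\Gamma$-transitions inside it. Every body state has an $e$-transition to a copy of $D_n$, and no other transitions leave the body. For Part 1 we also require the body to be acyclic.

*Two indistinguishable tails.* Given two members of $\mathcal C_n$, add a new root with the outgoing transitions of both old roots. The result is in $\mathcal C_n$, and its root profile is the union of the two old ones. So some $B_n\in\mathcal C_n$ has a root profile $I_n$ containing the root profile of every member of $\mathcal C_n$. Fix $n\ne m$ with $I_n=I_m=:I$. By Lemma 4.4, all states with profile $I$ and no propositions have the same type $\tau$.

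For $w=a_1\ldots a_r\in\Gamma^*$ and $k\in\{n,m\}$, obtain $C_k(w)$ from $B_k$ by adding a line $t_0\xrightarrow{a_1}\cdots\xrightarrow{a_r}t_r$ and giving each $t_i$ all outgoing transitions of the root of $B_k$. The profile of $t_i$ contains $I$. It equals $I$, since $C_k(w)$ rooted at $t_i$ belongs to $\mathcal C_k$. We take $t_0$ as the root.

Let $A(w)$ be $C_m(w)$ with one *extra transition*, labelled $e$, from $t_r$ to $D_n$. We claim that each $t_i$ still has profile $I$, and hence type $\tau$. Suppose that this holds for $t_{i+1},\ldots,t_r$, and ignore the first vector of each trace. The walks from $t_i$ that avoid the extra transition have the same traces as in $C_m(w)$. Those that use it have traces that occur from $t_i$ in $C_n(w)$. The former contribute $I$ and the latter a subset of $I$, so the claim follows by downward induction.

*The sections.* Define a finite family $\mathcal S$ of simple sections. For each modal subformula, with argument vector $b$ under $\tau$, take the sections given by all pairs
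$$u=b_i\,c\,b_{i+1}\cdots c\,b_n\,e\,b,\qquad v=e\,v'.$$
Here $0\le i\le n$, the vectors $b_i,\ldots,b_n$ are arbitrary, and $v'$ is the trace of a walk from the first state of $D_n$.

Call $S\in\mathcal S$ *selected* if $S\subseteq L$. For Part 2, require also that $S$ is not an infinite section of a release. From every $S\in\mathcal S$ with $S\not\subseteq L$ pick a word of $S\setminus L$, and let $W$ be the finite set of these words. We show that the selected sections cover $L$. Suppose that $w\in L$ lies in none of them.

*Two systems.* Let $\mathcal T^+$ consist of a line $r_0\xrightarrow{c}\cdots\xrightarrow{c}r_n$, rooted at $r_0$, with $e$-transitions from $r_n$ to $A(w)$ and to $A(w')$ for each $w'\in W$. Let $\mathcal T^-$ be the same system without the extra transition of $A(w)$.

For Part 2, both systems also get an $e$-transition from $r_n$ to a new state $h$. It has a loop for each letter of $\Gamma$ and all outgoing transitions of the root of $B_m$. By maximality of $I_m$ it has profile $I$, and so it has type $\tau$.

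The system $\mathcal T^+$ satisfies $\mathtt{EF}^{\mathrm{br}(L)}p$. The system $\mathcal T^-$ does not, since its walks from $r_0$ to $p$ are labelled $c^nexed^m$ with $x\in\Gamma^*$, or $c^new'ed^n$ with $w'\notin L$. In Part 1 both systems unfold to finite trees with $p$ exactly at the leaves. Hence $\varphi$ distinguishes them.

However, each $r_i$ has the same profile and type in both systems, by downward induction on $i$. Indeed, all later states have the same types in both, so the profiles could differ only through a walk using the removed transition. Suppose that such a walk contributes a pair $(\theta,b_i)$. Its modified trace is $u\,w^b\,v$, for a pair $u,v$ defining some $S\in\mathcal S$. Then $w\in S$, so $S$ is not selected. There are two cases.

- If $S\not\subseteq L$, some $w'\in W$ lies in $S$. The corresponding walk through $A(w')$ contributes the same pair in $\mathcal T^-$.
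- Otherwise we are in Part 2, and $S$ is an infinite section of a release. By König's lemma there is $\xi\in\Gamma^\omega$ all of whose finite prefixes extend to words of $S$. Then $u\,\xi^b$ meets the release condition everywhere. The walk that loops at $h$ along $\xi$ contributes the same pair.

Thus $r_0$ has the same type in both systems, a contradiction. □

### 4.3 Release

The formula $\mathtt{EG}^{\mathrm{last}(L)}\mathtt{ff}$ asks for a path none of whose $\#$-terminated blocks lies in $L$.

**Theorem 4.5.** *Let $\emptyset\ne L\ne\Gamma^*$, and let $\varphi\in\mathrm{CTL[ALL]}$ be equivalent to $\mathtt{EG}^{\mathrm{last}(L)}\mathtt{ff}$ on countable systems. Then there are a release guard $K$ of $\varphi$ and words $u,g$ such that*
$$L=\{w\in\Gamma^*\mid u\,w\#(g\#)^\omega\text{ has a prefix in }K\}.\tag{1}$$

*Proof.* Let $G=\Gamma^*\setminus L$, and fix $g\in G$ and $w_0\in L$. Assume that (1) fails for all $K$ and $u$. Call a release guard $K$ of $\varphi$ *strict* if every word of $\Gamma_\#^\omega$ with a factor in $\#L\#$ has a prefix in $K$. For each other release guard $K$, fix an infinite word $\zeta_K$ with such a factor and with no prefix in $K$.

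*Claim 1.* There is $\xi\in(G\#)^\omega$ such that every suffix of $\xi$ has a prefix in every strict guard.

We build $\xi$ in stages, treating each pair of a position $i$ and a strict guard $K$. Extend the word built so far by copies of $g\#$ until it is longer than $i$, and let $u$ be the result without its first $i$ letters. Since $u$ ends in $\#$ and $K$ is strict, $L$ is contained in the right-hand side of (1). The inclusion is proper, so the right-hand side contains some $w\in G$. Append $w\#(g\#)^k$, with $k$ so large that $uw\#(g\#)^k$ has a prefix in $K$. The limit proves the claim. If there are no strict guards, take $\xi=(g\#)^\omega$.

Now consider a system without propositions, with states $(\alpha,i)$ for $\alpha\in\mathbb N\cup\{\omega\}$ and $i\in\mathbb N$. We call $\alpha$ the *level*.

- The row $(\alpha,0)\to(\alpha,1)\to\cdots$ spells $\xi$ if $\alpha=\omega$, and $(\#w_0)^\omega$ otherwise.
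- Each $(\alpha,i)$ has a transition to $(m,0)$ for every natural number $m<\alpha$ and every letter of $\Gamma_\#$.
- For each non-strict $K$, every $(\alpha,i)$ starts a ray spelling $\zeta_K$. The remaining states of this ray are new, are shared by all starting points, and have no other outgoing transitions.

All paths are infinite. The state $(\omega,0)$ satisfies $\mathtt{EG}^{\mathrm{last}(L)}\mathtt{ff}$, by its row. A path from a finite level eventually stays in a row of finite level or in a ray, so its label has a factor in $\#L\#$. Hence no state of finite level satisfies the formula. The next claim gives the contradiction.

*Claim 2.* For every subformula $\theta$ of $\varphi$ there is $N\in\mathbb N$ such that $\theta$ has the same value at all states of level at least $N$.

We use induction, and only the temporal operators need an argument. Let $N$ work for both arguments of $\theta$, and call the states of level at least $N$ *high*. If $\theta$ fails at all high states, we are done. Otherwise take a witnessing walk from a high state. Its high states form an initial segment.

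Suppose that this segment is finite, with $k$ transitions. From any state of level at least $N+k$ we can read the same $k$ letters through $(N+k-1,0),\ldots,(N,0)$. All high states have the same transitions to states that are not high, so we can then continue as the witness does. The trace is unchanged, and $\theta$ holds at all levels from $N+k$ on.

Suppose instead that the witness is high forever. Then $\theta=\mathtt E(\chi\mathtt R^K\psi)$, and we show that it holds at all high states.

- If $\psi$ holds at high states, the row is a witness.
- If $\psi$ fails and $\chi$ holds there, then $\theta$ holds at a high state iff $\varepsilon\notin K$, which does not depend on the state.
- If both fail, the label of the witness has no prefix in $K$. This label is a suffix of $\xi$ or has the factor $\#w_0\#$. In either case $K$ is not strict, and the ray spelling $\zeta_K$ is a witness from every high state. □

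## 5 Expressivity and Succinctness

### 5.1 The Order of the Logics

**Theorem 5.1.** *Let each of $\mathfrak B,\mathfrak B'$ be a full trio or DCFL. Assume one of the following.*

- *(a) $\mathfrak A$ is closed under $\mathrm{st}$, and $\mathfrak A'$ is a full trio.*
- *(b) $\mathfrak A$ is closed under $\mathrm{br}$, and $\mathfrak A'$ contains the finite languages and is closed under finite union, quotients by words, and restriction to a subalphabet.*
- *(c) $\mathfrak A$ is closed under $\mathrm{st}$ and $\mathrm{br}$, and $\mathfrak A'=\mathrm{DCFL}$.*

*Then* CTL[$\mathfrak A,\mathfrak B$] $\le$ CTL[$\mathfrak A',\mathfrak B'$] *iff $\mathfrak A\subseteq\mathfrak A'$ and $\mathfrak B\subseteq\mathfrak B'$.*

Case (a) covers all pairs of full AFLs. Sufficiency of the inclusions is immediate. Necessity follows from the stronger Lemmas 5.3 and 5.4. As DCFL is not closed under union, we first need a way to remove unions.

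**Lemma 5.2.** *If $\mathrm{st}(L)=S_1\cup\dots\cup S_k$, then $L=\Gamma^*\cap u^{-1}S_i(\#\Gamma_\#^*)^{-1}$ for some $i$ and some word $u$.*

*Proof.* For all $i$ and all $u\in\mathrm{st}(L)$, the right-hand side is contained in $L$. If it were always a proper subset, we could successively choose $w_1,\ldots,w_k\in L$ such that $w_1\#\cdots w_i\#$ is not a prefix of a word of $S_i$. Then $w_1\#\cdots w_k\#$ would lie in no $S_i$. □

**Lemma 5.3.** *Assume (a), (b) or (c). If every formula $\mathtt{EF}^Kp$ with $K\in\mathfrak A$ is equivalent on finite systems to a formula of* CTL[$\mathfrak A'$,ALL]*, then $\mathfrak A\subseteq\mathfrak A'$. Under (b) or (c), the same holds with* $\mu$CTL[$\mathfrak A'$,ALL].

*Proof.* Let $L\in\mathfrak A$. In case (a) we may assume that $L$ is infinite. Thm. 4.1 and Lemma 2.1 give $L=\Gamma^*\cap U^{-1}KV^{-1}$ with $K\in\mathfrak A'$ and $U,V$ regular. So $L\in\mathfrak A'$.

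In case (b), Thm. 4.3(2) and Lemma 2.1 make $L$ a finite union of finite languages and languages $\Gamma^*\cap u^{-1}Kv^{-1}$ with $K\in\mathfrak A'$. Again $L\in\mathfrak A'$.

In case (c), the same argument applied to $\mathrm{st}(L)$ shows that it is a finite union of languages in DCFL. Lemma 5.2 and Thm. 3.1(2) give $L\in\mathrm{DCFL}$. □

**Lemma 5.4.** *Let each of $\mathfrak B,\mathfrak B'$ be a full trio or DCFL. If every formula $\mathtt{EG}^K\mathtt{ff}$ with $K\in\mathfrak B$ has an equivalent in* CTL[ALL,$\mathfrak B'$]*, then $\mathfrak B\subseteq\mathfrak B'$.*

*Proof.* Let $L\in\mathfrak B$. We may assume $\emptyset\ne L\ne\Gamma^*$. We have $\mathrm{last}(L)\in\mathfrak B$, by Thm. 3.1(1) or by restarting a deterministic automaton after each $\#$. Thm. 4.5 gives
$$L=\Gamma^*\cap u^{-1}(K\Sigma^*)\big(\#(g\#)^*\big)^{-1}$$
with $K\in\mathfrak B'$. This is in $\mathfrak B'$ by Thm. 3.1(1) and (2). □

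This proves Thm. 5.1. Its first consequence answers one question of [2], and places the polynomial-time logic of that paper strictly between its neighbours.

**Corollary 5.5.**
1. CTL[DCFL] $<$ CTL[CFL,DCFL] $<$ CTL[CFL].
2. *Fix any class $\mathfrak B$. As $\mathfrak A$ runs through* DCFL, UCFL, CFL, 2-MCFL, 3-MCFL, …*, both* CTL[$\mathfrak A,\mathfrak B$] *and* $\mu$CTL[$\mathfrak A,\mathfrak B$] *increase strictly, already on finite systems.*

*Proof.* Part 1 follows from cases (c) and (a) of Thm. 5.1.

In Part 2, the first step is Lemma 5.3(c): UCFL is closed under $\mathrm{st}$ and $\mathrm{br}$, and it contains the palindromes, which are not in DCFL. The steps from CFL onwards are Lemma 5.3(b) with Thm. 3.1(6).

For the remaining step, note that $\Gamma^*\cap u^{-1}Kv^{-1}$ is unambiguous whenever $K$ is, since an unambiguous pushdown automaton can simulate $u$ and $v$ by $\varepsilon$-moves. By Thm. 4.3(2), if $\mathtt{EF}^{\mathrm{br}(L)}p$ is expressible with unambiguous until guards, then $L$ has a grammar of bounded ambiguity. Now apply Thm. 3.1(5). □

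The argument also applies to PDL with tests. By Thm. 4.1 and Lemma 2.1(2), its versions over full AFLs are ordered exactly by inclusion of the classes.

For the deterministic tests of [16], a deterministic pushdown automaton can read a trace, store the current vector, and execute the enabled test as an $\varepsilon$-move. The modalities and their simple sections are then in DCFL. The proof of Lemma 5.3(c) therefore separates this logic from PDL[CFL], as asked in [16].

We turn to the other question of [2].

**Theorem 5.6.**
1. *There is a context-free $K$ such that $\mathtt{EG}^K\neg p$ has no equivalent in* $\Delta$PDL$^?$[CFL]*, even on finite trees and even if fixpoints are added.*
2. *Let $\mathfrak C$ be a full trio closed under union. If PDL with tests over $\mathfrak C$, extended by fixpoints, subsumes* CTL[REG,CFL] *on finite trees, then $\mathfrak C$ contains every recursively enumerable language.*

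*Proof.* Let $L$ have a context-free complement. Then $K=\Sigma^*\setminus\mathrm{br}(L)$ is context-free. It consists of the malformed words, the words $c^iewed^j$ with $i\ne j$, and those with $w\notin L$. On finite trees with $p$ exactly at the leaves, $\mathtt{EG}^K\neg p$ is equivalent to $\mathtt{EF}^{\mathrm{br}(L)}p$. So by Thm. 4.3(1), $L$ is a finite union of simple sections of the modalities of any equivalent formula.

1. By Thm. 3.1(3), the right quotient of a Büchi pushdown language by an $\omega$-regular language is context-free. Lemma 2.1(2) now shows that all simple sections in $\Delta$PDL$^?$[CFL] are context-free. Take $L=\{0^n1^n2^n\mid n\ge0\}$.

2. By Lemma 2.1(2), $\mathfrak C$ contains every language with context-free complement. This includes every intersection of two languages in DCFL. Apply Thm. 3.1(4). □

Together with the inexpressibility of fairness [2, Cor. 4.4], Part 1 shows that CTL[CFL] and $\Delta$PDL$^?$[CFL] are incomparable.

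### 5.2 Succinctness

Thm. 4.1 is informative even for regular languages. In classical PDL we regard a program as a regular expression in which each test is one letter.

**Theorem 5.7.** *Let $L\ne\emptyset$ be regular. Every PDL formula with tests that is equivalent to $\mathtt{EF}^{\mathrm{st}(L)}p$ on finite systems contains a program $\alpha$ such that $L$ has a regular expression of size $O(|\alpha|^4)$ and of star height at most that of $\alpha$.*

*Proof.* By Thm. 4.1 and Lemma 2.1(2), $L$ arises from some program $\alpha$ by a left quotient, a right quotient, and replacing letters by $\emptyset$ or $\varepsilon$. The last step increases neither size nor star height. Quotients can be computed as follows (cf. [12]):
$$\begin{aligned}
U^{-1}(\beta+\gamma)&=U^{-1}\beta+U^{-1}\gamma,\\
U^{-1}(\beta\gamma)&=(U^{-1}\beta)\gamma+(\beta^{-1}U)^{-1}\gamma,\\
U^{-1}(\beta^*)&=\big(((\beta^*)^{-1}U)^{-1}\beta\big)\beta^*+(U\cap\{\varepsilon\}).
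\end{aligned}$$
By induction, a left quotient by any language has at most quadratic size and no larger star height. Right quotients are symmetric. □

**Corollary 5.8.** *The following hold already on finite systems.*
1. *No bound on the star height of programs preserves the expressive power of PDL, even if tests may be nested freely.*
2. *There are formulas $\mathtt{EF}^{K_n}p$, with $K_n$ given by a DFA with $O(n)$ states, whose equivalents in PDL with tests have size $2^{\Omega(n)}$.*
3. *There are formulas $\mathtt{EF}^{K_n}p$, with $K_n$ given by an NFA with $O(n)$ states, such that every equivalent in* CTL[REG,ALL] *has an until guard needing at least $2^n$ DFA states.*

*Proof.* Parts 1 and 2 combine Thm. 5.7 with Thm. 3.1(7).

For Part 3, let $L_n=\{0,1\}^*1\{0,1\}^{n-1}$ and $K_n=\mathrm{st}(\mathrm{st}(L_n))$, with two different markers. By Thm. 4.1 and Lemma 2.1, $\mathrm{st}(L_n)$ is a two-sided quotient of one until guard, restricted to a subalphabet. Given a DFA for that guard, $\mathrm{st}(L_n)$ is therefore a finite union of languages accepted by DFA on the same state set. By Lemma 5.2, $L_n$ is accepted by a DFA on that state set too. But $L_n$ needs $2^n$ states. □

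## 6 Linear Models

We identify a finite word with the line that spells it and has $p$ at its last state only. The example in Sect. 2 shows that Thm. 4.1 fails on such systems. Nevertheless, deterministic guards remain weaker than nondeterministic ones. The witness is the unambiguous linear language
$$Q=\{x\,\#\,z\,x^R\mid x,z\in\{0,1\}^*\},$$
where $x^R$ is the reversal of $x$.

**Theorem 6.1.** *No formula of* $\mu$CTL[DCFL] *is equivalent to $\mathtt{EF}^Qp$ on finite words.*

The idea is that a deterministic automaton cannot tell where $x^R$ begins. After a long random $z$, little of its stack is examined during $x^R$, even when all starting positions are counted together.

Suppose that $\varphi$ is such a formula. On words, $\mathtt E(\chi\mathtt R^K\psi)$ is equivalent to $\neg\mathtt E(\neg\chi\,\mathtt U^K\neg\psi)$, so we may assume that $\varphi$ uses only until.

Give its guards deterministic pushdown automata with disjoint state sets, in the following standard form [14]. They read every input to the end and never remove their bottom marker. A move on a letter replaces the top symbol by at most $r$ symbols, and $\varepsilon$-moves only pop. Acceptance depends on the state reached when no further $\varepsilon$-move applies. We write configurations as $q\gamma_1\ldots\gamma_h$, with the top of the stack first. A run from a truncated configuration stops if its stack becomes empty.

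In the word $x\#zx^R$, call the state between $z$ and $x^R$ the *cut*. Start any guard automaton at any earlier state, and let $q\gamma_1\ldots\gamma_h$ be its configuration at the cut, after all $\varepsilon$-moves. Its *view* is the shortest prefix $q\gamma_1\ldots\gamma_k$, with $k\ge1$, from which the run on $x^R$ never empties the stack. All configurations extending this view accept the same prefixes of $x^R$.

The *record* of $(x,z)$ is the set of all these views, with the following bits attached. A view has one bit for each subformula $\mathtt E(\chi\mathtt U^K\psi)$ that uses its automaton. The bit says whether the run from the view accepts at some state from the cut onwards that satisfies $\psi$, with $\chi$ holding at all earlier states from the cut onwards.

**Lemma 6.2.** *If $(x,z)$ and $(y,z)$ have the same record and $|x|=|y|\geq1$, then $\varphi$ does not distinguish $x\#zx^R$ from $x\#zy^R$.*

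*Proof.* Every configuration that arises at the cut from a start in $x\#z$ extends a view in the common record. That view determines the run on both $x^R$ and $y^R$, and gives the same bits for both. Here we use that truth values from the cut onwards depend only on the remaining suffix.

Now go through the states before the cut from right to left. Suppose that the later ones have the same types in both words. Walks ending before the cut then contribute the same pairs to the profile of the current state. A walk reaching the cut contributes a pair iff the first argument holds, in the modified trace, at all states before the cut, and the relevant bit is set. So the profiles agree, and by Lemma 4.4 so do the types. □

**Lemma 6.3.** *For each $n$ there is a word $z$ such that, for at least half of all $x\in\{0,1\}^n$, the record of $(x,z)$ lies in one set of size $2^{o(n)}$.*

*Proof.* Call a configuration *short* if it has at most $r$ stack symbols. A *crossing* is a pair $(s,\kappa)$, where $s$ is a state not after the cut, $\kappa$ is short, and the run started at $s$ in $\kappa$ empties its stack while processing a letter of $x^R$. Let $Z$ be the number of crossings.

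*Few crossings give few records.* Let $q\gamma_1\ldots\gamma_j$, with $j\ge1$, be a proper prefix of a view. Consider the moment just after the stack cell holding $\gamma_j$ was last written, or the start of the run if it was never written. The control state and the stack down to that cell then form a short configuration $\kappa$, at some state $s$ of the word. The run from $(s,\kappa)$ reaches the cut in $q\gamma_1\ldots\gamma_j$. By minimality of the view, it then empties its stack on $x^R$. So $(s,\kappa)$ is a crossing, and it determines the prefix.

It follows that the prefix tree of all views has $O(Z+1)$ nodes. A record is such a tree, with bounded degree and labels from a fixed finite set. Hence there are only $2^{O(t+1)}$ records with $Z\le t$.

*There are few crossings on average.* Choose $x\in\{0,1\}^n$ and $z\in\{0,1\}^N$ uniformly and independently. Then $zx^R$ is uniform as well. For a short $\kappa$, let $\pi_\kappa(k)$ be the probability that its run on a random binary word empties the stack exactly on the $k$-th letter. By determinism, $\sum_k\pi_\kappa(k)\le1$.

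A crossing that starts after $\#$ and ends on the $j$-th letter of $x^R$ reads $k\ge j$ letters, and it is determined by $\kappa$, $j$ and $k$. The expected number of these crossings is at most
$$\sum_\kappa\sum_{j=1}^n\sum_{k\ge j}\pi_\kappa(k).$$
This bound does not depend on $N$. It is $o(n)$, because the tails of a convergent series tend to zero.

It remains to consider starts before $\#$. Fix $x$ and such a pair $(s,\kappa)$. If $x\#$ is followed by uniformly random bits, the probability of emptying the stack on one of the bits $N+1,\ldots,N+n$ tends to zero as $N$ grows. Conditioning on these bits spelling $x^R$ multiplies it by at most $2^n$. For fixed $n$ there are finitely many choices of $x,s,\kappa$. So we can choose $N$ such that these crossings contribute at most 1 to the expectation.

Thus the expectation of $Z$ is at most some $t(n)=o(n)$. Fix $z$ for which the average over $x$ is at most $t(n)$. By Markov's inequality, at least half of all $x$ have $Z\le2t(n)$. □

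*Proof (of Thm. 6.1).* For large $n$, Lemma 6.3 gives $z$ and distinct $x,y\in\{0,1\}^n$ with the same record. Then $x\#zx^R\in Q$ and $x\#zy^R\notin Q$, contradicting Lemma 6.2. □

Path quantifiers are vacuous on words. Hence the theorem also applies to the logics of [13].

**Corollary 6.4.** *When interpreted over maximal, possibly finite, paths, each of* LTL[DCFL], CTL$^+$[DCFL] *and* CTL$^*$[DCFL] *is strictly weaker than its counterpart with context-free guards.*

## 7 Conclusion and Further Work

Under the closure assumptions of Thm. 5.1, comparing two versions of Extended CTL is the same problem as comparing their classes of guards. The lifting theorems give the reason: for the three properties of Sect. 4, the language must already be present in individual modalities of any defining formula.

Three questions remain. The proof of Thm. 4.5 uses an infinite system, and we do not know whether Lemma 5.4 holds for equivalence on finite systems. With fixpoints, our results on until need closure under bracketing, which leaves other full AFLs untreated. Finally, on linear models we have only separated deterministic from nondeterministic context-free guards. A general classification for LTL and CTL$^*$ would have to account for the languages that nesting creates along a single path.
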